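# Moral Hazard under Ambiguity with Frequent Actions: Uncertain Volatility as an Incentive Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Holmström–Milgrom problem with volatility ambiguity of Mastrolia and Possamaï when the output is monitored continuously but the Agent revises his effort at only $n$ dates, and we let $n\to\infty$. Utilities are exponential and the volatility is bounded and non-degenerate. The two ambiguity sets intersect and may be updated through a finite-dimensional statistic with Lipschitz data. Penalties obey a moment bound growing subexponentially in $n$. If the Agent's set is always contained in the Principal's, the second-best value converges to the solution of a new Hamilton–Jacobi–Bellman–Isaacs equation. If it always contains a (measurably chosen) volatility that the Principal excludes, the limit is the first-best. In both cases incentives are strict. In the scalar model without learning, with quadratic cost and a non-binding effort cap, the limit is explicit and strictly exceeds the known continuous-time value whenever the Agent faces ambiguity. With a common variance interval $[\underline\alpha,\overline\alpha]$ and risk aversions $R_A,R_P$, the cost of moral hazard then vanishes exactly when $\underline\alpha/\overline\alpha\le R_P/(R_A+R_P)$.

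## 1 Introduction

Incentives are costly because they expose people to risk. A Principal (she) who cannot observe the effort of an Agent (he) has to tie his salary to a noisy output and compensate him for the noise. The continuous-time model of Holmström and Milgrom [14] gives this trade-off its best-known form: the larger the volatility, the weaker the incentives. General solution methods were later developed by Sannikov [22] and by Cvitanić, Possamaï and Touzi [6].

In practice the volatility is not known. Mastrolia and Possamaï [16] and Sung [24] therefore let both parties evaluate a contract under the worst volatility that "Nature" could choose, and Hernández Santibáñez and Mastrolia [12] extended the analysis to general utilities and dynamics. For ambiguity on the drift, see Miao and Rivera [17]. In the benchmark model of [16], the Principal obtains the Holmström–Milgrom value for the *highest* volatility that both parties consider possible, and the effort is reduced accordingly.

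In [16, 12] the effort is an arbitrary predictable process. The current volatility is itself predictable, since it can be read from the quadratic variation. The Agent thus reacts to Nature with no delay at all. Without ambiguity, Hellwig and Schmidt [11] and Sadzik and Stacchetti [21] have examined when continuous-time agency models are limits of models with frequent actions. Our goal is to answer this question under volatility ambiguity. We keep the continuous output and Borel contracts, and we ask that the effort be constant between $n$ revision dates.

The limit turns out to be a different problem, for the following reason. The Principal can pay a high-powered bonus as long as the volatility follows one prescribed scenario, and share the risk efficiently otherwise. If the Agent works as recommended, all scenarios give him the same utility. If he deviates, he loses in the prescribed scenario, and he must choose his effort before knowing whether it occurs. As he is guided by the worst case, he does not deviate. Incentives are thus paid for in one scenario only, and the Principal chooses it.

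Our main result, Theorem 3.1, identifies the best that can be achieved. It covers a multidimensional output and ambiguity sets that are learnt from past output and past volatility. It assumes exponential utilities, a strictly convex Lipschitz cost on a compact convex set of drifts, bounded non-degenerate volatilities, Lipschitz learning rules and intersecting ambiguity sets. It also assumes a moment bound on penalties that is subexponential in $n$. The conclusion depends on how the two sets compare.

- If the Agent's set is always included in the Principal's, the value converges to the unique bounded continuous viscosity solution of an explicit Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation. Its Hamiltonian prices risk sharing at the worst volatility, and incentives at the best mixture of volatilities.
- If the Agent always considers some measurably chosen volatility that the Principal rules out, moral hazard costs nothing in the limit.

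No smoothness, Isaacs condition or dynamic programming principle for the Principal is assumed, and the contracts do not rely on tie-breaking.

We then solve the model without learning, where several conclusions of [16] are reversed for quadratic costs. A wider common interval never lowers the effort. A narrow one gives the Principal the Holmström–Milgrom value for the *lowest* volatility, and a wide one gives her the first-best. With two tasks, she may strictly prefer an unknown correlation to every one of its possible values.

Section 2 describes the model and Section 3 states the main result. Section 4 proves it and treats the non-learning model. Section 5 discusses related work and the limits of the analysis. Two technical proofs are in the Appendix.

## 2 The model

### 2.1 The stochastic basis

Fix $d\ge1$, $T>0$ and $\lambda\ge1$. Let $\mathbb S$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[1/\lambda,\lambda]$, and write $|z|_\alpha^2:=z\cdot\alpha z$. For $n\ge1$, put $h:=T/n$ and $t_i:=ih$.

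One period is described by the space $\Omega_h$ of continuous paths from $[0,h]$ to $\mathbb R^d$ starting at $0$, with canonical process $X$. The quadratic variation can be constructed pathwise [15]. Hence there is a progressively measurable $\mathbb S$-valued process $\widehat\alpha$ which is the density of $\langle X\rangle$ under every semimartingale law for which this density exists and lies in $\mathbb S$.

For $a\in\mathbb R^d$ and a non-empty compact set $D\subset\mathbb S$, let $\mathcal P(a,D)$ be the set of laws on $\Omega_h$ under which
$$N_s:=X_s-as\ \text{ is a martingale},\qquad \langle N\rangle=\int_0^\cdot\widehat\alpha_s\,ds,\qquad \widehat\alpha_s\in D\ \text{ for a.e. } s .$$
By Girsanov's theorem, multiplication by
$$\mathcal L:=\mathcal E\Big(\int_0^\cdot\widehat\alpha_s^{-1}(a'-a)\cdot dN_s\Big)_h\tag{2.1}$$
is a bijection from $\mathcal P(a,D)$ onto $\mathcal P(a',D)$.

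A history at date $t_i$ is an element $(x^1,\dots,x^i)$ of $\Omega_h^i$. The output $B$ is the concatenation of these paths. The Principal owns $\beta\cdot B_T$, for a fixed $\beta\in\mathbb R^d$.

### 2.2 The contracting problem with finitely many revisions

#### 2.2.1 Ambiguity and learning

Beliefs depend on a statistic with values in $\mathbb R^{d'}$, given by $Q_0:=q_0$ and
$$Q_{i+1}:=Q_i+\int_0^hf\big(Q_i,\widehat\alpha_s(x^{i+1})\big)ds+\sigma(Q_i)\,x^{i+1}_h .$$
In the period starting at $t_i$, the Agent believes that $\widehat\alpha$ stays in $D_A(Q_i)$, and the Principal that it stays in $D_P(Q_i)$. The Agent chooses the drift in a set $A$, at cost $k$.

**Assumption 2.1.**

(i) $A\subset\mathbb R^d$ is non-empty, compact and convex, and $k:A\to\mathbb R$ is strictly convex and Lipschitz.

(ii) $f:\mathbb R^{d'}\times\mathbb S\to\mathbb R^{d'}$ and $\sigma:\mathbb R^{d'}\to\mathbb R^{d'\times d}$ are bounded and Lipschitz.

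(iii) $D_A$ and $D_P$ have Borel graphs and compact values in $\mathbb S$. The set $D(q):=D_A(q)\cap D_P(q)$ is non-empty, and is Lipschitz in $q$ for the Hausdorff distance.

**Example 2.1.** Take $d=1$, $\beta=1$, $A=[0,a_{\max}]$, $f=(1,0,\alpha)$ and $\sigma=(0,1,0)^\top$. Then $Q_i=(t_i,B_{t_i},\langle B\rangle_{t_i})$. This gives the Markovian learning model of [16], as well as its extension to beliefs depending on the quadratic variation. Constant sets give the non-learning model.

#### 2.2.2 Utilities and admissible contracts

A contract is a Borel map $\xi:\Omega_h^n\to\mathbb R$. An effort strategy is a family of Borel maps $a_i:\Omega_h^i\to A$, for $0\le i<n$. Given risk aversions $R_A,R_P>0$, define at every history
$$V_n:=e^{-R_A\xi},\qquad V_i:=e^{R_Ahk(a_i)}\sup_{\mathbb P\in\mathcal P(a_i,D_A(Q_i))}\mathbb E^{\mathbb P}[V_{i+1}],$$
$$W_n:=e^{-R_P(\beta\cdot B_T-\xi)},\qquad W_i:=\sup_{\mathbb P\in\mathcal P(a_i,D_P(Q_i))}\mathbb E^{\mathbb P}[W_{i+1}],$$
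where expectations are taken over the next path.

The sets of laws are defined by countably many Borel conditions, so these $(0,\infty]$-valued functions are upper semianalytic [3, Propositions 7.47 and 7.48]. The continuation utilities of the Agent and the Principal are $-V_i$ and $-W_i$. These are the worst-case criteria of [16], written recursively as in [9].

The pair $(\xi,a)$ is *incentive compatible* if $V_i(\xi,a)\le V_i(\xi,a')$ for every strategy $a'$, every $i$ and every history.

With finitely many revisions, huge penalties on very unlikely events can approach the first-best even without ambiguity, as shown by Mirrlees [18] and Müller [19]. We exclude this effect with the quantity
$$M_n:=e^{-R_A\xi},\qquad M_i:=\sup_{\mathbb P\in\mathcal P(a_i,D_A(Q_i))}\mathbb E^{\mathbb P}[M_{i+1}^2]^{1/2}.$$

**Assumption 2.2.** The numbers $L_n>1$ satisfy $L_n\to\infty$ and $\log L_n=o(n)$.

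Given a reservation certainty equivalent $R_0$, a pair is *admissible* if
$$V_0\le e^{-R_AR_0}\qquad\text{and}\qquad M_0\le L_n .$$
The first-best value $v_n^{\rm FB}$ is the supremum of the Principal's certainty equivalent $-R_P^{-1}\log W_0$ over admissible pairs. The second-best value $v_n^{\rm SB}$ is its supremum over admissible, incentive compatible pairs.

## 3 The limiting Hamilton–Jacobi–Bellman–Isaacs equations

### 3.1 The Hamiltonians

Set
$$S:=R_A+R_P,\qquad\theta:=\frac{R_P}{S},\qquad\bar R:=\frac{R_AR_P}{S},\qquad a^\star(z):=\operatorname*{argmax}_{a\in A}\{a\cdot z-k(a)\}.$$
Note that $\bar R=\theta R_A=(1-\theta)R_P=\theta(1-\theta)S$.

Fix a state $q$, a gradient $p$ and a Hessian $\Gamma$, which we omit from the notation. The marginal value of output is $b:=\beta+\sigma(q)^\top p$. The cost of the sensitivity $z$ under the volatility $\alpha$ is
$$c(\alpha,z):=\frac{R_A}2|z|_\alpha^2+\frac{R_P}2|b-z|_\alpha^2-p\cdot f(q,\alpha)-\frac12{\rm Tr}[\sigma\alpha\sigma^\top\Gamma]=\rho(\alpha)+\frac S2|z-\theta b|_\alpha^2,$$
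where
$$\rho(\alpha):=\frac{\bar R}2|b|_\alpha^2-p\cdot f(q,\alpha)-\frac12{\rm Tr}[\sigma\alpha\sigma^\top\Gamma].$$
Define
$$\overline\rho:=\max_{\alpha\in D(q)}\rho(\alpha),\qquad \check c(z):=\min\Big\{\sum_{j=0}^d\pi_j\rho(\alpha_j)+\frac S2|z-\theta b|^2_{\widetilde\alpha}\Big\}.\tag{3.1}$$
The minimum is over probability vectors $(\pi_0,\dots,\pi_d)$ and matrices $\alpha_0,\dots,\alpha_d\in D(q)$, and $\widetilde\alpha:=(\sum_j\pi_j\alpha_j^{-1})^{-1}$ is their harmonic mean. Our Hamiltonians are
$$H^{\rm FB}(q,p,\Gamma):=\max_{a\in A}\{b\cdot a-k(a)\}-\overline\rho,$$
$$H^{\rm SB}(q,p,\Gamma):=\max_{z\in\mathbb R^d}\Big\{b\cdot a^\star(z)-k(a^\star(z))-\max\big(\overline\rho,\check c(z)\big)\Big\}.\tag{3.2}$$

We also need a dual form. For $a,a'\in A$ and $\mu\ge0$, write $\Delta a:=a'-a$ and $\Delta k:=k(a')-k(a)$, and put
$$\gamma_\mu(a,a',\alpha):=\rho(\alpha)+\mu(\theta b\cdot\Delta a-\Delta k)-\frac{\mu^2}{2S}|\Delta a|^2_{\alpha^{-1}},$$
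$$\check c_\mu(a):=\max_{a'\in A}\min_{\alpha\in D(q)}\gamma_\mu(a,a',\alpha),\qquad H_\mu:=\max_{a\in A}\Big\{b\cdot a-k(a)-\max\big(\overline\rho,\check c_\mu(a)\big)\Big\}.$$

The next lemma is proved in the Appendix.

**Lemma 3.1.** *Let Assumption 2.1 hold.*

*(i) Given $z$ and $(\pi_j,\alpha_j)_j$, let $z_j:=\theta b+\alpha_j^{-1}\widetilde\alpha(z-\theta b)$. Then $\sum_j\pi_jz_j=z$, and $\sum_j\pi_jc(\alpha_j,z_j)$ equals the expression minimised in (3.1). The function $\check c$ is the convex envelope of $\min_{\alpha\in D(q)}c(\alpha,\cdot)$.*

*(ii) The functions $H^{\rm SB}$ and $H_\mu$ are continuous. Moreover $H_0=H^{\rm FB}$, $H_\mu\downarrow H^{\rm SB}$ as $\mu\to\infty$, and*
$$H^{\rm SB}=\sup_{a\in A}\Big\{b\cdot a-k(a)-\max\Big(\overline\rho,\ \sup_{\mu\ge0}\check c_\mu(a)\Big)\Big\}.\tag{3.3}$$

### 3.2 The main result

Consider the equation
$$-\partial_t\phi-H(q,D\phi,D^2\phi)=0\ \text{ on }(0,T)\times\mathbb R^{d'},\qquad\phi(T,\cdot)=0.\tag{3.4}$$

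**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. For $H=H^{\rm FB}$ and for $H=H^{\rm SB}$, equation (3.4) has a unique bounded continuous viscosity solution on $[0,T]\times\mathbb R^{d'}$, denoted by $\phi^{\rm FB}$ and $\phi^{\rm SB}$ respectively.*

*(i) We have $v_n^{\rm FB}\to\phi^{\rm FB}(0,q_0)-R_0$.*

*(ii) If $D_A(q)\subset D_P(q)$ for all $q$, then $v_n^{\rm SB}\to\phi^{\rm SB}(0,q_0)-R_0$.*

*(iii) If there is a Borel map $\alpha^0$ with $\alpha^0(q)\in D_A(q)\setminus D_P(q)$ for all $q$, then $v_n^{\rm SB}\to\phi^{\rm FB}(0,q_0)-R_0$.*

*In (ii) and (iii), the limit is approached by contracts under which the recommended effort is the Agent's only optimal choice at every history.*

When $D(q)$ is a singleton, $H^{\rm SB}$ is the classical Hamiltonian without ambiguity. The finite number of revisions therefore has no effect of its own in the limit.

For interval ambiguity sets, the equation proposed in [16] corresponds in our variables to the Hamiltonian
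$$\min_{\alpha\in D(q)}\ \max_{z}\big\{b\cdot a^\star(z)-k(a^\star(z))-c(\alpha,z)\big\}.$$
This never exceeds $H^{\rm SB}$, because $\max(\overline\rho,\check c(z))\le c(\alpha,z)$ when $\alpha$ maximises $\rho$. We show in Section 4.3 that the inequality is strict in the benchmark model whenever the Agent faces ambiguity.

## 4 The second-best problem

Assumptions 2.1 and 2.2 are in force throughout this section. In order that $0$ be an interior date, we let $i$ range over $\{-n,\dots,n\}$. The *problem started from $(t_i,q)$* has $n-i$ periods of length $h$, initial statistic $q$ and initial output $0$. Its initial quantities are denoted by $V_i$, $W_i$ and $M_i$.

### 4.1 The Agent's problem for a class of contracts

Let $K_n:=(\log L_n)^{1/4}$. A *clause* at the state $q$ consists of

- an effort $a\in A$;
- a probability vector $(\pi_j)_{0\le j\le d}$ and volatilities $\alpha_j\in D_A(q)$;
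- sensitivities $z_0,\dots,z_d,z'\in\mathbb R^d$ and a number $\Lambda\ge0$, all bounded by $K_n$.

We call the clause *incentive* if $a=a^\star(\sum_j\pi_jz_j)$.

Split $(0,h]$ into consecutive left-open intervals of lengths $\pi_jh$, and let $(\alpha(s),z(s))$ equal $(\alpha_j,z_j)$ on the $j$-th one. The function $\alpha(\cdot)$ is the prescribed scenario. Define
$$\tau:=\inf\Big\{s:\int_0^s|\widehat\alpha_r-\alpha(r)|\,dr>0\Big\}\wedge h,\qquad Z_s:=z(s)\mathbf 1_{\{s\le\tau\}}+z'\mathbf 1_{\{s>\tau\}}.$$
The clause pays
$$\chi:=hk(a)+\int_0^hZ_s\cdot(dX_s-a\,ds)+\frac{R_A}2\int_0^h|Z_s|^2_{\widehat\alpha_s}ds-\Lambda\int_0^h\mathbf 1_{\{\widehat\alpha_s\notin D_A(q)\}}ds.\tag{4.1}$$
The process $Z$ is an adapted, left-continuous step process. Its integral is a finite sum of increments, so $\chi$ is Borel in the state, the clause and the path.

A *plan* is a Borel rule assigning to each initial state and each history a clause at the current state. Together with a constant $y$, it defines a pair $(\xi,a)$. The contract is $y$ plus the sum of the payments (4.1), and the efforts are those of the clauses.

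**Proposition 4.1.** *For a plan started at $t_i$, we have*
$$V_i=e^{-R_Ay},\qquad M_i\le e^{-R_Ay+C(1+K_n^2)},$$
*where $C$ depends only on the data. If all its clauses are incentive, the pair is incentive compatible, and any other strategy is strictly worse for the Agent at each history where it prescribes a different effort.*

*Proof.* Let $a'\in A$, $\mathbb P\in\mathcal P(a',D_A(q))$ and $N'_s:=X_s-a's$. The last term of (4.1) vanishes $\mathbb P$-a.s., and
$$e^{-R_A(\chi-hk(a'))}=\mathcal E\Big(-R_A\int_0^\cdot Z\cdot dN'\Big)_h\exp\Big(-R_A\int_0^h(Z_s\cdot\Delta a-\Delta k)\,ds\Big).\tag{4.2}$$
If $a'=a$, the expectation of (4.2) is $1$ for every $\mathbb P$. By backward induction, at each history $V$ equals $\exp(-R_A(y+\text{past payments}))$.

A similar computation gives $\mathbb E^{\mathbb P}[e^{-2R_A\chi}]\le e^{Ch(1+K_n^2)}$ when $a'=a$. The bound on $M_i$ follows.

Now let the clause be incentive, with $z=\sum_j\pi_jz_j$, and let $a'\ne a$. Take for $\mathbb P$ the Gaussian law with drift $a'$ and volatility $\alpha(\cdot)$. Then $\tau=h$, and the expectation of (4.2) is
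$$\exp\big(-R_Ah(z\cdot\Delta a-\Delta k)\big)>1,$$
because $a$ is the unique maximiser of $a'\mapsto a'\cdot z-k(a')$. A second backward induction shows that any strategy has a value of $V$ at least that of the recommended one, and strictly larger wherever it deviates. ∎

In particular, for a fixed $y$, every plan satisfies $M_i\le L_n$ once $n$ is large.

### 4.2 The Principal's problem

We prove the three parts of Theorem 3.1 together, with the following conventions.

| Case | Pairs allowed | Clauses allowed | $H$ |
|---|---|---|---|
| (i) | all | all | $H^{\rm FB}$ |
| (ii) | incentive compatible | incentive | $H^{\rm SB}$ |
| (iii) | incentive compatible | incentive | $H^{\rm FB}$ |

A *test function* is a bounded $\psi\in C^3(\mathbb R^{d'})$ whose derivatives of orders $1$ to $3$ are bounded. We write $H[\psi](q):=H(q,D\psi(q),D^2\psi(q))$, and we evaluate $b$, $c$, $\rho$ and $\gamma_\mu$ at $p=D\psi(q)$ and $\Gamma=D^2\psi(q)$.

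Below, the constants $C$ and the meaning of "$n$ large" depend only on the data, on $\mu$ and on the bounds on these derivatives. For random variables, $O(\cdot)$ is understood in every $L^r(\mathbb P)$ with $r<\infty$, uniformly in $\mathbb P$.

In the problem started from $(t_i,q)$, set $Y:=\beta\cdot X_h+\psi(Q_{i+1})-\psi(q)$. Under $\mathbb P\in\mathcal P(a,\mathbb S)$, the variable $N_h/\sqrt h$ has uniformly Gaussian tails, and $|Y|\le C(h+|N_h|)$. Taylor's formula gives
$$Y=b\cdot N_h+h\,b\cdot a+\int_0^hp\cdot f(q,\widehat\alpha_s)\,ds+\frac12\sigma N_h\cdot\Gamma\sigma N_h+O(h^{3/2}).\tag{4.3}$$

#### 4.2.1 What the Principal can guarantee

For a plan started at $t_i$ with $y=0$, let $J(q):=-R_P^{-1}\log W_i$, viewed as a function of the initial state. Let $\underline\phi_n(t_i,\cdot)$ be the pointwise supremum of all bounded continuous functions that lie below $J$ for some plan. In particular $\underline\phi_n(T,\cdot)=0$.

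**Proposition 4.2.** *For a test function $\psi$ and $n$ large,*
$$\underline\phi_n(t_{i+1},\cdot)\ge\psi\quad\Longrightarrow\quad\underline\phi_n(t_i,\cdot)\ge\psi+hH[\psi]-Ch^{3/2}.$$

*Proof.* Let $g$ range over the functions defining $\underline\phi_n(t_{i+1},\cdot)$. The open sets $\{g>\psi-h^2\}$ cover $\mathbb R^{d'}$. Extract a countable subcover and paste the corresponding plans along a Borel partition. This gives a plan started at $t_{i+1}$ with $J\ge\psi-h^2$.

We precede it with a clause having $z':=\theta b$ and $\Lambda:=\max_{\mathbb S}\rho-\min_{\mathbb S}\rho$. The other entries depend on the case.

- In case (i), take $a=a^\star(b)$ and $z_j=\theta b$, with $\alpha_j$ any Borel selection of $D$.
- In case (iii), take $a=a^\star(b)$, $z_j=b$ and $\alpha_j=\alpha^0(q)$.
- In case (ii), take $z$ optimal in (3.2), $(\pi_j,\alpha_j)$ optimal in (3.1), $z_j$ as in Lemma 3.1 and $a=a^\star(z)$. Order the indices so that $c(\alpha_j,z_j)$ is non-decreasing in $j$.

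These entries are bounded uniformly in $q$, since $\check c(z)\ge\min_{\mathbb S}\rho+\frac S{2\lambda}|z-\theta b|^2$. They are thus bounded by $K_n$ for $n$ large. They can be chosen Borel in $q$ by the measurable maximum theorem [1, Theorem 18.19].

Fix $\mathbb P\in\mathcal P(a,D_P(q))$ and set
$$I:=\int_0^h\Big(b\cdot a-k(a)-c(\widehat\alpha_s,Z_s)+\Lambda\mathbf 1_{\{\widehat\alpha_s\notin D_A(q)\}}\Big)ds .$$
We claim that
$$I\ge hH[\psi](q),\qquad\mathbb P\text{-a.s.}\tag{4.4}$$
For $\alpha\in D_P(q)$, the choice of $\Lambda$ gives $c(\alpha,\theta b)-\Lambda\mathbf 1_{\{\alpha\notin D_A(q)\}}\le\overline\rho$. This proves (4.4) in case (i). It also proves it in case (iii), where $\tau=0$ a.s. because $\alpha^0(q)\notin D_P(q)$.

In case (ii), the function $s\mapsto c(\alpha(s),z(s))$ is non-decreasing, with mean $\check c(z)$ on $[0,h]$. Its integral over $[0,\tau]$ is therefore at most $\tau\check c(z)$. Hence
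$$I\ge h(b\cdot a-k(a))-\tau\check c(z)-(h-\tau)\overline\rho\ \ge\ hH^{\rm SB}[\psi](q).$$

Finally, $Y-\chi=\int_0^h(b-Z)\cdot dN+O(h)$. Expand the exponential to second order, and use (4.1), (4.3) and Itô's isometry. This gives
$$\mathbb E^{\mathbb P}\big[e^{-R_P(Y-\chi)}\big]=1-R_P\mathbb E^{\mathbb P}[I]+O(h^{3/2}).$$
By (4.4), the extended plan satisfies $J\ge\psi+hH[\psi]-Ch^{3/2}$. The right-hand side is bounded and continuous, which concludes the proof. ∎

#### 4.2.2 An upper bound for all contracts

Put $\eta_i:=L_n^{-3-i/n}$. For an allowed pair in the problem started from $(t_i,q)$, admissible or not, define
$$G:=W_i^{1-\theta}(V_i+\eta_iM_i)^\theta\in(0,\infty].$$
Let $\overline\phi_n(t_i,q)$ be the supremum of $-\bar R^{-1}\log G$ over all such pairs. At the final date $G=(1+\eta_n)^\theta$, so $\overline\phi_n(T,\cdot)\le0$. The small term $\eta_iM_i$ will absorb the effect of rare penalties. We never need $\overline\phi_n$ to be measurable.

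**Proposition 4.3.** *Let $\mu=0$ in cases (i) and (iii), and let $\mu\ge0$ be arbitrary in case (ii). For a test function $\psi$ and $n$ large,*
$$\overline\phi_n(t_{i+1},\cdot)\le\psi\quad\Longrightarrow\quad\overline\phi_n(t_i,\cdot)\le\psi+hH_\mu[\psi]+Ch^{3/2}.$$

*Proof.* Fix an allowed pair started from $(t_i,q)$, with first effort $a$. We may assume that $W_i$ and $M_i$ are finite. Write $V,W,M$ for the quantities at date $t_{i+1}$, which are functions of the first path. Backward induction and Jensen's inequality give $V\le CM$ and $V_i\le CM_i$.

After each first path, the continuation of the pair is allowed in the problem started from $(t_{i+1},Q_{i+1})$. The hypothesis therefore yields
$$W^{1-\theta}(V+\eta_{i+1}M)^\theta\ge e^{-\bar R(\psi(q)+Y)}.\tag{4.5}$$

*Step 1: a weighted Hölder inequality.* Let $\mathbb P\in\mathcal P(a,D(q))$, $a'\in A$ and $\nu\in\{0,\mu\}$. With $\mathcal L$ as in (2.1), define
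$$w:=1+\nu-\nu\mathcal L,\qquad\kappa:=(1+\nu)e^{-R_Ahk(a)}-\nu(1-h^2)e^{-R_Ahk(a')}.$$
Suppose that
$$\mathbb E^{\mathbb P}[Vw]\le\kappa V_i.\tag{4.6}$$

We have $\|w\|_{L^2}\le1+Ch$. If $\nu>0$, then $w^-\le\nu\mathcal L\mathbf 1_{\{\mathcal L>1+1/\nu\}}$, and $\log\mathcal L$ is at most the terminal value of a continuous martingale with bracket at most $Ch$. The exponential martingale inequality and the Cauchy–Schwarz inequality give $\|w^-\|_{L^2}\le Ce^{-n/C}$. Since $\|M\|_{L^2}\le M_i$, we obtain
$$\mathbb E^{\mathbb P}[(V+\eta_{i+1}M)w^+]\le\kappa V_i+\big((1+Ch)\eta_{i+1}+Ce^{-n/C}\big)M_i .$$

Now $\kappa\ge1-Ch$ and $\eta_i\ge(1+n^{-1}\log L_n)\eta_{i+1}$. By Assumption 2.2, for $n$ large,
$$\kappa\eta_i-(1+Ch)\eta_{i+1}\ \ge\ \frac{\eta_{i+1}}n\ \ge\ \frac{L_n^{-4}}n\ \ge\ Ce^{-n/C}.$$
The expectation above is thus at most $\kappa(V_i+\eta_iM_i)$.

The law $\mathbb P$ is also one of the Principal's priors, so $\mathbb E^{\mathbb P}[W]\le W_i$. Hölder's inequality and (4.5) now give
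$$\kappa^\theta G\ \ge\ e^{-\bar R\psi(q)}\,\mathbb E^{\mathbb P}\big[e^{-\bar RY}(w^+)^\theta\big].\tag{4.7}$$

*Step 2: expansion.* We have
$$e^{-\bar RY}=1-\bar RY+\frac{\bar R^2}2(b\cdot N_h)^2+O(h^{3/2}),$$
$$(w^+)^\theta=1-\theta\nu(\mathcal L-1)-\frac{\theta(1-\theta)}2\nu^2(\mathcal L-1)^2+O(h^{3/2}).$$
Moreover $\mathbb E^{\mathbb P}[\mathcal L-1]=0$, $\mathbb E^{\mathbb P}[N_h(\mathcal L-1)]=h\Delta a$, and
$$\mathbb E^{\mathbb P}[N_hN_h^\top]=\mathbb E^{\mathbb P}\int_0^h\widehat\alpha_s\,ds,\qquad\mathbb E^{\mathbb P}[(\mathcal L-1)^2]=\mathbb E^{\mathbb P}\int_0^h|\Delta a|^2_{\widehat\alpha_s^{-1}}ds+O(h^{3/2}).$$
Using (4.3) and $\theta(1-\theta)=\bar R/S$, the expectation in (4.7) equals
$$1-\bar Rh\,b\cdot a+\bar R\,\mathbb E^{\mathbb P}\int_0^h\Big(\rho(\widehat\alpha_s)+\nu\theta b\cdot\Delta a-\frac{\nu^2}{2S}|\Delta a|^2_{\widehat\alpha_s^{-1}}\Big)ds+O(h^{3/2}).$$
Also $\kappa^\theta=1-\bar Rh(k(a)-\nu\Delta k)+O(h^2)$. Hence (4.6) implies
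$$-\frac{\log G}{\bar R}\le\psi(q)+h\big(b\cdot a-k(a)\big)-\mathbb E^{\mathbb P}\int_0^h\gamma_\nu(a,a',\widehat\alpha_s)\,ds+Ch^{3/2}.\tag{4.8}$$

*Step 3: two choices for Nature.* First take $\nu=0$, and let $\mathbb P$ have a constant volatility maximising $\rho$ on $D(q)$. Then (4.6) holds by definition of $V_i$, and the integral term in (4.8) equals $h\overline\rho$. This settles cases (i) and (iii).

In case (ii), take next $\nu=\mu$, and let $a'$ attain the maximum defining $\check c_\mu(a)$. Here $D_A(q)=D(q)$. The Agent does not gain by choosing $a'$ in the first period only. So there is $\mathbb P'\in\mathcal P(a',D(q))$ such that
$$e^{R_Ahk(a')}\mathbb E^{\mathbb P'}[V]\ge(1-h^2)V_i .$$
Write $d\mathbb P'=\mathcal L\,d\mathbb P$ with $\mathbb P\in\mathcal P(a,D(q))$. Since $e^{R_Ahk(a)}\mathbb E^{\mathbb P}[V]\le V_i$, inequality (4.6) holds. The integral term in (4.8) is now at least $h\check c_\mu(a)$.

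Keeping the better of the two bounds and maximising over $a$ gives the result. ∎

#### 4.2.3 Passing to the limit

The following comparison principle is proved in the Appendix.

**Lemma 4.1.** *Let $H\in\{H^{\rm FB},H^{\rm SB}\}$ and $t_*<T$. On $(t_*,T]\times\mathbb R^{d'}$, let $\phi_1$ be a bounded upper semicontinuous viscosity subsolution of the equation in (3.4), and $\phi_2$ a bounded lower semicontinuous viscosity supersolution. If $\phi_1\le\phi_2$ at time $T$, then $\phi_1\le\phi_2$ everywhere.*

*Proof of Theorem 3.1.* We use the method of Barles and Souganidis [2].

For $n$ large, a plan with $y=0$ has $V_i=1$ and $\eta_iM_i\le1/L_n$. Thus $\underline\phi_n\le\overline\phi_n+o(1)$ uniformly. Propositions 4.2 and 4.3, applied with constant $\psi$ and $\mu=0$, then give
$$-C(T-t_i)\le\underline\phi_n(t_i,\cdot)\le\overline\phi_n(t_i,\cdot)+o(1)\le C(T-t_i)+o(1).$$
Define $\overline\phi(t,q)$ as the upper limit of $\overline\phi_n(t_i,q')$, and $\underline\phi(t,q)$ as the lower limit of $\underline\phi_n(t_i,q')$, when $n\to\infty$ and $(t_i,q')\to(t,q)$. These functions are bounded and respectively upper and lower semicontinuous. They vanish at $T$, and $\underline\phi\le\overline\phi$.

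Let $\overline\phi-\varphi$ have a maximum equal to $0$ at $(t,q)$, with $|t|<T$. We may assume that the maximum is strict and global, and that $\varphi$ is smooth and bounded with bounded derivatives. We may also assume that $\varphi\ge\overline\phi_n+1$, for all large $n$, outside a compact subset of $(-T,T)\times\mathbb R^{d'}$.

Let $m_n:=\sup(\overline\phi_n-\varphi)$, and choose $(t_{i_n},q_n)$ attaining this supremum up to $h^2$. Along a subsequence, these points converge to $(t,q)$. Proposition 4.3 with $\psi=\varphi(t_{i_n+1},\cdot)+m_n$ gives
$$\varphi(t_{i_n},q_n)-h^2\le\varphi(t_{i_n+1},q_n)+hH_\mu[\varphi(t_{i_n+1},\cdot)](q_n)+Ch^{3/2}.$$
Divide by $h$ and let $n\to\infty$. This yields $-\partial_t\varphi-H_\mu[\varphi]\le0$ at $(t,q)$. In case (ii), let then $\mu\to\infty$. By Lemma 3.1, $\overline\phi$ is a subsolution for $H$.

The same argument with minima and Proposition 4.2 shows that $\underline\phi$ is a supersolution. By Lemma 4.1, $\overline\phi=\underline\phi=:\phi$ on $(-T,T]\times\mathbb R^{d'}$. So $\phi$ is a bounded continuous solution of (3.4), and it is unique by the same lemma. The Hamiltonians depend on the ambiguity sets only through $D$. Existence for $H^{\rm SB}$ in general therefore follows from case (ii) applied with $D_A=D_P=D$.

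It remains to identify the value $v_n$ of the case considered. Plans with $y=R_0$ are admissible for $n$ large, and the definition of $\overline\phi_n$ bounds every allowed admissible pair. Therefore
$$\underline\phi_n(0,q_0)-R_0\ \le\ v_n\ \le\ \overline\phi_n(0,q_0)+\frac1{R_A}\log\big(e^{-R_AR_0}+L_n^{-2}\big).$$
Both sides converge to $\phi(0,q_0)-R_0$. The lower bound uses only plans, so the last assertion follows from Proposition 4.1. ∎

### 4.3 Application to the non-learning model

**Corollary 4.1.** *Let Assumptions 2.1 and 2.2 hold, with constant sets $D_A$ and $D_P$. Put $H^\circ:=H^{\rm SB}(q_0,0,0)$ if $D_A\subset D_P$, and $H^\circ:=H^{\rm FB}(q_0,0,0)$ otherwise. Then*
$$v_n^{\rm SB}\to TH^\circ-R_0 .$$
*For every large $n$, one fixed clause repeated in all periods guarantees at least this limit.*

*Proof.* The solution of (3.4) is $(T-t)H^\circ$. Take the clause from the proof of Proposition 4.2 with $\psi=0$. Then
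$$e^{-R_P(\beta\cdot X_h-\chi)}=\mathcal E\Big(-R_P\int_0^\cdot(\beta-Z)\cdot dN\Big)_he^{-R_PI}.$$
By (4.4), its expectation is at most $e^{-R_PhH^\circ}$ under each of the Principal's priors. ∎

We now turn to the benchmark of [16]. Let $d=1$, $\beta=1$, $k(a)=k_0a^2/2$ and $A=[0,a_{\max}]$, with $a_{\max}\ge1/k_0$. Let $D_A$ and $D_P$ be constant intervals with intersection $[\underline\alpha,\overline\alpha]$. Put
$$s(z):=\frac z{k_0}-\frac{z^2}{2k_0},\qquad r(z):=R_Az^2+R_P(1-z)^2=\bar R+S(z-\theta)^2 .$$
For a known variance $\alpha$, the Holmström–Milgrom sensitivity and value per unit of time are
$$z^\star(\alpha):=\frac{1+k_0\alpha R_P}{1+k_0\alpha S}\in(\theta,1),\qquad g(\alpha):=s(z^\star(\alpha))-\frac\alpha2r(z^\star(\alpha)).$$
The second-best certainty equivalent found in [16] is $Tg(\overline\alpha)-R_0$.

**Theorem 4.1.** *In this model, under Assumption 2.2, $v_n^{\rm SB}\to TH^\circ-R_0$, where $H^\circ$ is as follows.*

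*(i) If $D_A\not\subset D_P$, then $H^\circ=\frac1{2k_0}-\frac{\bar R\overline\alpha}2$, which is the first-best rate.*

*(ii) If $D_A\subset D_P$, then $H^\circ=s(z^\circ)-\frac12\max\big(\bar R\overline\alpha,\underline\alpha\,r(z^\circ)\big)$. It is achieved with the constant effort $z^\circ/k_0$, where*
$$z^\circ:=\min\big\{1,\max\big(z^\star(\underline\alpha),\bar z\big)\big\},\qquad\bar z:=\theta+\sqrt{\theta(1-\theta)(\overline\alpha/\underline\alpha-1)} .$$
*If $\bar z\le z^\star(\underline\alpha)$, then $H^\circ=g(\underline\alpha)$. The rate $H^\circ$ is first-best if and only if*
$$\frac{\underline\alpha}{\overline\alpha}\le\frac{R_P}{R_A+R_P}.$$

*(iii) We have $H^\circ>g(\overline\alpha)$, unless $D_A$ is a singleton, in which case equality holds.*

*Proof.* Part (i) is Corollary 4.1.

For (ii), we have $\overline\rho=\bar R\overline\alpha/2$. Also $\check c(z)=\underline\alpha\,r(z)/2$, since this function is already convex. The cost in (3.2) is smallest at $z=\theta$ and the surplus is largest at $z=1$. Both are monotone on either side of these points, so we may maximise over $[\theta,1]$.

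On this interval, the objective equals $s(z)-\bar R\overline\alpha/2$ for $z\le\bar z$, which is increasing. For $z\ge\bar z$ it equals $s(z)-\underline\alpha\,r(z)/2$, a concave function with maximum at $z^\star(\underline\alpha)$. This gives $z^\circ$.

The first-best rate is reached exactly when some $z$ induces the effort $1/k_0$ and satisfies $\underline\alpha\,r(z)\le\bar R\overline\alpha$. The cheapest $z$ inducing this effort is $1$. The condition is thus $\underline\alpha R_A\le\bar R\overline\alpha$, that is, $\underline\alpha\le\theta\overline\alpha$.

For (iii), the first-best rate exceeds $g(\overline\alpha)$ because $z^\star(\overline\alpha)<1$. This covers $D_A\not\subset D_P$. If $D_A\subset D_P$ and $\underline\alpha<\overline\alpha$, then $z=z^\star(\overline\alpha)$ satisfies $\max(\bar R\overline\alpha,\underline\alpha\,r(z))<\overline\alpha\,r(z)$, so $H^\circ>g(\overline\alpha)$. The singleton case follows from (ii). ∎

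For instance, let $R_A=R_P=k_0=1$ and $D_A=D_P=[1/2,1]$. The rate in [16] is $1/6$, with effort $2/3$. With finitely many revisions, however frequent, the Principal guarantees the first-best rate $1/4$, with effort $1$.

**Example 4.1 (Unknown correlation).** Let $d=2$, $\beta=(1,0)$ and $k(a)=|a|^2/2$, and let $A$ be a large ball centred at $0$. Both variances equal $1$. Both parties know only that the correlation lies in $[-\varrho_0,\varrho_0]$, where $0<\varrho_0<1$. Then $\rho\equiv\bar R/2$.

If the correlation were known to be $\varrho$, maximising the quadratic function in (3.2) would give the rate
$$\theta-\frac{\theta^2}2-\frac{\bar R}2+\frac{(1-\theta)^2}{2\big(1+S-\frac{S^2}{1+S}\varrho^2\big)}.$$
Under ambiguity, prescribe the correlations $\varrho_0$ and $-\varrho_0$ for half a period each. The harmonic mean of the two matrices is $(1-\varrho_0^2)$ times the identity, so
$$H^\circ\ge\theta-\frac{\theta^2}2-\frac{\bar R}2+\frac{(1-\theta)^2}{2(1+S-S\varrho_0^2)}.$$
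This is strictly larger for every $|\varrho|\le\varrho_0$. In the limit, the ambiguity-averse Principal is better off than if both parties knew the correlation, whatever its value.

### 4.4 Comments

In Theorem 4.1(ii) the contract is simple. Each period starts with the sensitivity $z^\circ$. It drops to the risk-sharing level $\theta$ as soon as the realised variance grows faster than $\underline\alpha$. A term in the quadratic variation compensates the Agent for the risk he actually bears.

The Principal must in any case allow for the risk-sharing cost at $\overline\alpha$. At $\underline\alpha$ this cost is lower, and she can spend the difference on incentives without changing her worst case. The number $\bar z$ is the largest sensitivity that this difference pays for. Both $\bar z$ and $z^\star(\underline\alpha)$ are non-decreasing as the interval widens, and so is the effort. In [16], the effort $z^\star(\overline\alpha)/k_0$ decreases with $\overline\alpha$.

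An Agent able to react instantaneously would reduce his effort at time $\tau$. This is why our limit differs from the value in [16], and the two results do not contradict each other. Dependence on the order of moves is familiar in differential games without the Isaacs condition [10]. Here the Principal creates this dependence herself, by letting the sensitivity depend on the volatility.

## 5 Comparison with the literature and possible extensions

### 5.1 Related work

That a designer can relax incentive constraints by exploiting ambiguity aversion was shown by Di Tillio, Kos and Messner [7] for screening, and by Dütting, Feldman, Peretz and Samuelson [8] for static moral hazard. The latter is the closest precedent for our contracts. There, the Principal creates the ambiguity by offering several payment functions, and her gain disappears if the Agent may randomise. Here the ambiguity is exogenous, and the Principal bears it too. Moreover, a single scenario deters all deviations in Proposition 4.1, so a private lottery over efforts would not help the Agent.

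In [16, 24], the term in the quadratic variation serves to align the worst cases of the two parties. Our contracts also use the volatility to decide when incentives are switched on. Payments that compare the volatility with a target appear in Chiusolo, Hubert, Possamaï and Touzi [4], where the Agent controls the volatility and there is no ambiguity.

Without ambiguity, limits of frequent-action models are known to depend on the information structure [11, 21, 25] and on the size of penalties [19]. Those effects are absent here, as the singleton case shows. The weight $1+\mu-\mu\mathcal L$ in Proposition 4.3 is the classical Lagrangian weight of Mirrlees [18] and Holmström [13]. We use it under a prior that depends on the deviation.

### 5.2 What is not covered

The inclusion $D_A\subset D_P$ may hold at some states and fail at others. The construction for $H^{\rm SB}$ in Proposition 4.2 does not use this inclusion. All limit points of $v_n^{\rm SB}+R_0$ therefore still lie between $\phi^{\rm SB}(0,q_0)$ and $\phi^{\rm FB}(0,q_0)$. We do not identify the limit in that case, where the natural Hamiltonian is discontinuous.

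Exponential utility is used in Hölder's inequality, which removes the Agent's promised utility from the state. General utilities would require this additional variable. Finally, our contracts use the continuous observation of the output, and we make no claim when monitoring is as infrequent as the revisions of effort.

## A Appendix

*Proof of Lemma 3.1.* (i) The identity $\sum_j\pi_jz_j=z$ is immediate, and
$$\sum_j\pi_j|z_j-\theta b|^2_{\alpha_j}=|z-\theta b|^2_{\widetilde\alpha}.$$
The gradients $S\alpha_j(z_j-\theta b)$ do not depend on $j$. So these $z_j$ minimise $\sum_j\pi_jc(\alpha_j,z_j)$ under the constraint $\sum_j\pi_jz_j=z$. The convex envelope of a function on $\mathbb R^d$ is the infimum of its convex combinations of $d+1$ points [20, Corollary 17.1.5]. This proves (i).

(ii) The map $a^\star$ is continuous, and $\check c$ is coercive in $z$, locally uniformly in $(q,p,\Gamma)$. Continuity of the Hamiltonians follows from Berge's maximum theorem. Since $\check c_0\le\overline\rho$, we have $H_0=H^{\rm FB}$.

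A function and its convex envelope have the same conjugate. Hence, for $m\in\mathbb R^d$,
$$\min_z\{\check c(z)+m\cdot z\}=\min_{\alpha\in D(q)}\Big\{\rho(\alpha)+\theta b\cdot m-\frac1{2S}|m|^2_{\alpha^{-1}}\Big\}.$$
Let $\ell(a,z):=\max_{a'\in A}\{z\cdot\Delta a-\Delta k\}$. This function is continuous and non-negative, and it vanishes exactly when $a=a^\star(z)$.

The map $(z,a')\mapsto\check c(z)+\mu(z\cdot\Delta a-\Delta k)$ is continuous, convex in $z$ and concave in $a'$, and $A$ is compact and convex. Sion's minimax theorem [23], together with the previous identity for $m=\mu\Delta a$, gives
$$\check c_\mu(a)=\min_z\{\check c(z)+\mu\ell(a,z)\}.$$
Consequently
$$H_\mu=\max_{a,z}\Big\{b\cdot a-k(a)-\max\big(\overline\rho,\check c(z)+\mu\ell(a,z)\big)\Big\}.$$
This is non-increasing in $\mu$ and at least $H^{\rm SB}$. The maximisers $(a_\mu,z_\mu)$ are therefore bounded, and $\ell(a_\mu,z_\mu)\to0$. Any limit point satisfies $a=a^\star(z)$, so $\lim_\mu H_\mu\le H^{\rm SB}$.

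Finally, the right-hand side of (3.3) is at most $H_\mu$ for every $\mu$. It is at least $H^{\rm SB}$ because $\check c_\mu(a^\star(z))\le\check c(z)$. ∎

*Proof of Lemma 4.1.* The functions $u:=e^{-\bar R\phi_2}$ and $u':=e^{-\bar R\phi_1}$ are bounded and bounded away from $0$. They are respectively a subsolution and a supersolution of
$$-\partial_tu-F(q,u,Du,D^2u)=0,$$
where $F$ is $-\bar RuH$ written in the new variables. By (3.3), for $H=H^{\rm SB}$,
$$F=\inf_{a\in A}\max\Big\{\sup_{\alpha\in D(q)}\mathcal G^{a,\alpha,0,0},\ \sup_{(m,e)}\inf_{\alpha\in D(q)}\mathcal G^{a,\alpha,m,e}\Big\}.$$
Here $(m,e)=\mu(\Delta a,\Delta k)$, with $\mu\ge0$ and $a'\in A$, and
$$\mathcal G^{a,\alpha,m,e}(q,u,P,\Xi):=\frac12{\rm Tr}[\sigma\alpha\sigma^\top\Xi]+\big(f(q,\alpha)+\sigma(a-\theta m-\bar R\alpha\beta)\big)\cdot P+\omega u,$$
$$\omega:=\bar R\Big(k(a)-e-\beta\cdot(a-\theta m)+\frac{\bar R}2|\beta|_\alpha^2-\frac1{2S}|m|^2_{\alpha^{-1}}\Big).$$
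For $H=H^{\rm FB}$, the second entry of the maximum is absent.

Since $k$ is Lipschitz, $|e|\le C|m|$. Hence $\omega\le C_0-c_0(1+|m|^2)$ for some $C_0,c_0>0$. After multiplying $u$ and $u'$ by $e^{-C_0(T-t)}$, we may assume that $\omega\le-c_0(1+|m|^2)$.

Suppose that $\sup(u-u')>\varkappa>0$. Let $\zeta(q):=(1+|q|^2)^{1/2}$, and let $(t,q,q')$ maximise
$$u(t,q)-u'(t,q')-\frac{|q-q'|^2}{2\varepsilon}-\delta\Big(\zeta(q)+\frac1{t-t_*}\Big).$$
For small $\delta$, we have $u(t,q)-u'(t,q')\ge\varkappa$. For fixed $\delta$, as $\varepsilon\to0$, we have $|q-q'|^2/\varepsilon\to0$, and eventually $t<T$.

Put $P:=(q-q')/\varepsilon$. The parabolic theorem of sums [5, Theorem 8.3] provides symmetric matrices $\Xi,\Xi'$ such that $x\cdot\Xi x-x'\cdot\Xi'x'\le3|x-x'|^2/\varepsilon$ for all $x,x'$, and
$$0\le F\big(q,u(t,q),P+\delta D\zeta(q),\Xi+\delta D^2\zeta(q)\big)-F\big(q',u'(t,q'),P,\Xi'\big).$$

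The right-hand side is at most the supremum of the corresponding differences of operators $\mathcal G$. This supremum is taken over a common $(a,m,e)$, and over $\alpha\in D(q)$ and $\alpha'\in D(q')$ with $|\alpha-\alpha'|\le C|q-q'|$. The square root is Lipschitz on $\mathbb S$, so the terms of orders two, one and zero are bounded respectively by
$$C\Big(\frac{|q-q'|^2}\varepsilon+\delta\Big),\qquad C(1+|m|)\Big(\frac{|q-q'|^2}\varepsilon+\delta\Big),\qquad(1+|m|^2)\big(C|q-q'|-c_0\varkappa\big).$$
For $\delta$ small and then $\varepsilon$ small, their sum is at most $-c_0\varkappa/2$, uniformly in $m$. This is a contradiction. Thus $u\le u'$, that is, $\phi_1\le\phi_2$. ∎

## References

[1] C.D. Aliprantis and K.C. Border. *Infinite dimensional analysis*. Springer, third edition, 2006.

[2] G. Barles and P.E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4:271–283, 1991.

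[3] D.P. Bertsekas and S.E. Shreve. *Stochastic optimal control: the discrete-time case*. Academic Press, 1978.

[4] A. Chiusolo, E. Hubert, D. Possamaï, and N. Touzi. Forcing and duality-corrected contracts for volatility control. arXiv:2607.27039, 2026.

[5] M.G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, 27:1–67, 1992.

[6] J. Cvitanić, D. Possamaï, and N. Touzi. Dynamic programming approach to principal–agent problems. *Finance and Stochastics*, 22:1–37, 2018.

[7] A. Di Tillio, N. Kos, and M. Messner. The design of ambiguous mechanisms. *The Review of Economic Studies*, 84:237–276, 2017.

[8] P. Dütting, M. Feldman, D. Peretz, and L. Samuelson. Ambiguous contracts. *Econometrica*, 92, 2024. arXiv:2302.07621.

[9] L.G. Epstein and M. Schneider. Recursive multiple-priors. *Journal of Economic Theory*, 113:1–31, 2003.

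[10] W.H. Fleming and P.E. Souganidis. On the existence of value functions of two-player, zero-sum stochastic differential games. *Indiana University Mathematics Journal*, 38:293–314, 1989.

[11] M.F. Hellwig and K.M. Schmidt. Discrete-time approximations of the Holmström–Milgrom Brownian-motion model of intertemporal incentive provision. *Econometrica*, 70:2225–2264, 2002.

[12] N. Hernández Santibáñez and T. Mastrolia. Contract theory in a VUCA world. *SIAM Journal on Control and Optimization*, 57, 2019. arXiv:1803.08951.

[13] B. Holmström. Moral hazard and observability. *The Bell Journal of Economics*, 10:74–91, 1979.

[14] B. Holmström and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. *Econometrica*, 55:303–328, 1987.

[15] R.L. Karandikar. On pathwise stochastic integration. *Stochastic Processes and their Applications*, 57:11–18, 1995.

[16] T. Mastrolia and D. Possamaï. Moral hazard under ambiguity. *Journal of Optimization Theory and Applications*, 179:452–500, 2018. arXiv:1511.03616.

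[17] J. Miao and A. Rivera. Robust contracts in continuous time. *Econometrica*, 84:1405–1440, 2016.

[18] J.A. Mirrlees. The theory of moral hazard and unobservable behaviour: part I. *The Review of Economic Studies*, 66:3–21, 1999.

[19] H.M. Müller. Asymptotic efficiency in dynamic principal–agent problems. *Journal of Economic Theory*, 91:292–301, 2000.

[20] R.T. Rockafellar. *Convex analysis*. Princeton University Press, 1970.

[21] T. Sadzik and E. Stacchetti. Agency models with frequent actions. *Econometrica*, 83:193–237, 2015.

[22] Y. Sannikov. A continuous-time version of the principal–agent problem. *The Review of Economic Studies*, 75:957–984, 2008.

[23] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[24] J. Sung. Optimal contracting under mean-volatility joint ambiguity uncertainties. *Economic Theory*, 74:593–642, 2022.

[25] Optimal contract design without martingale representation. Preprint, arXiv:2612.40115.
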